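# Covariate Refinement and Reversals of Preference-based Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional preference treatment effect compares a treated patient with an independent control who has the same covariates. It is an identifiable proxy for comparing a patient with their own counterfactual, and it is expected to improve as covariates are added. We determine how it can behave along the way. For any ranking with $K\ge4$ outcome categories, the largest number of times that added covariates can reverse the average net benefit with a small margin $\varepsilon$ has exact order $\min\{\varepsilon^{-2},\varepsilon^{-1}\sqrt{\log K}\}$. The upper bound needs no distributional assumption, covers continuous and lexicographic outcomes, and extends to the recommendation made to a single patient. For arbitrary preference functions we prove a dichotomy, decided by a combinatorial condition. Either reversals are uniformly bounded and the net benefit always converges, or every finite sequence of recommendations occurs in some randomized trial, for all patients and with a fixed margin. The Win Ratio with censoring belongs to the second class, as do Generalized Pairwise Comparisons with a threshold on a non-final endpoint.

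## 1 Introduction

Two analysts of the same randomized trial rarely adjust for the same covariates. For the risk difference this is harmless: both target the same average effect, and the coarser conditional effect is an average of the finer one. For comparison-based effects, the covariates are part of the estimand. Comparing patients of the same age may favor treatment, while comparing patients of the same age and disease stage favors control. A third covariate may favor treatment again.

This matters for the Conditional Preference Treatment Effect (CPTE) of Parnas, Even, Josse and Shalit [10]. The CPTE stands in for the unidentifiable comparison of a patient's two potential outcomes, and the two agree once the covariates contain all structural effect modifiers. No study is known to reach that point. In practice one can only add covariates and hope that the answer settles.

This paper determines when it must settle. For rankings, it also gives the sharp order of the number of times the answer can change.

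**Related work.** Hand [7] observed that between-patient and within-patient comparisons can disagree, and Fay et al. [3] study this gap in randomized trials. Even and Josse [2] exhibit a single reversal caused by stratification and lean towards stratifying as much as possible. Parnas et al. [10] describe the end point of the process. To our knowledge, no earlier result controls the path between the two ends. Pearl [11] constructs repeated Simpson reversals, but those come from confounding and disappear under randomization.

The closest mathematical work concerns martingale transforms of the summation operator $\ell_1\to\ell_\infty$, to which Theorem 1 is dual for real outcomes. Square-root lower bounds are known there, and Wenzel asked for the true growth in the number of steps [6, 14]. We also recall, without having been able to consult it, a 2026 preprint of Lorist and van Neerven with $2^n$-dimensional examples whose transform constants have order $\sqrt n$. We therefore claim no priority for the $\sqrt{\log K}$ bound as a statement about martingale transforms. Theorem 1 is dimension-free, holds for arbitrary filtrations, and is proved from scratch. The criterion in Theorem 3 is in the spirit of the combinatorial dimensions of learning theory [8, 9], but differs from them. For instance, the usual order on $\mathbb R$ has infinite Littlestone dimension and satisfies it.

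**Outline of the paper and contributions.** Section 2 defines refinements and reversals. Section 3 proves a square-root law for rankings and deduces the sharp number of reversals. Section 4 characterizes all preference functions with bounded reversals and classifies the standard rules. Section 5 draws consequences for policies. Proofs are in the appendices.

## 2 Setting

**Causal assumptions.** The potential outcomes $Y(1),Y(0)$ lie in a standard Borel space $\mathcal Y$. A *refinement* is a sequence of covariate vectors $X^{(0)},\dots,X^{(N)}$ in standard Borel spaces, each a function of the next. One step may add any number of variables. A *population* is a joint law of the potential outcomes and a refinement.

We assume SUTVA, and that treatment is randomized independently of all these variables. The conditional laws $\mu_m$ of $Y(1)$ and $\nu_m$ of $Y(0)$ given $X^{(m)}$ are then identifiable. We write $\mathbb E_m$ and $\mathbb P_m$ for conditioning on $X^{(m)}$.

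**Preference-based framework.** A preference function is a Borel map $w:\mathcal Y^2\to[0,1]$. Put
$$b(y,y')=w(y|y')-w(y'|y),\qquad b(\mu,\nu)=\iint b\,d\mu\,d\nu .$$
The conditional and average net benefits at stage $m$ are
$$\delta_m=b(\mu_m,\nu_m),\qquad \theta_m=\mathbb E[\delta_m].$$
In the notation of [10], $\delta_m=q_W-q_L$, where $q_W$ is the CPTE and $q_L$ is the CPTE with the arms exchanged. The optimal treatment rule treats when $\delta_m>0$.

We call $w$ a *ranking* if $b(y,y')$ equals $1$, $0$ or $-1$ according as $y\succ y'$, $y\sim y'$ or $y\prec y'$, for a total preorder on $\mathcal Y$. Its *categories* are the indifference classes. Both the rule $\mathbf 1\{y>y'\}$ and the lexicographic rule for hierarchical outcomes are rankings.

**Definition 1 (Reversals).** For a real sequence $a$, let $\mathrm{Rev}_\varepsilon(a)$ be the largest $J$ for which some terms $a_{m_0},\dots,a_{m_J}$, with $m_0<\dots<m_J$, alternate in sign and have absolute value at least $\varepsilon$. It is $0$ if there are no such terms.

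Thus $\mathrm{Rev}_\varepsilon(\theta)$ counts reversals of the trial's conclusion. The random variable $\mathrm{Rev}_\varepsilon(\delta)$ counts reversals of one patient's recommendation.

**Definition 2 (Drift).** The drift of a population is
$$\mathrm{Drift}=\sum_{m=1}^N\mathbb E\,\big|\mathbb E_{m-1}[\delta_m]-\delta_{m-1}\big| .$$

The drift is at least $\sum_m|\theta_m-\theta_{m-1}|$. The individual-level target $\mathbb E_m[b(Y(1),Y(0))]$ is a martingale, so all drift comes from changes in the bias of the proxy. For a conditional average treatment effect, the drift is zero.

## 3 Ranked Outcomes

### 3.1 A square-root law

*How far can the CPTE drift?* For any $w$, the drift is at most $2N$. Bilinearity and Pinsker's inequality also bound it by the sum of the mutual informations $I(Y(t);X^{(N)})$, $t=0,1$. Section 4.2 shows that linear growth does occur. For rankings, both bounds improve to a square root.

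**Theorem 1.** *Let $w$ be a ranking. Let $Y$ be the outcome observed under 1:1 randomization, and let $I=I(Y;X^{(N)})\in[0,\infty]$. In every population,*
$$\mathrm{Drift}\le\min\{5\sqrt N,\;9\sqrt I\}.$$
*If there are $K$ categories, then $\mathrm{Drift}\le9\sqrt{\log K}$.*

The proof is in Appendix A. Transitivity enters only through a three-point identity familiar from rank statistics:
$$b(x,y)b(x,z)+b(y,x)b(y,z)+b(z,x)b(z,y)=1-\mathbf 1\{x\sim y\sim z\}. \tag{1}$$
It forces cancellation among the successive changes of a patient's conditional rank, although these changes are not martingale increments.

### 3.2 The number of reversals

**Theorem 2.** *Let $w$ be a ranking with $K\in\{2,3,\dots,\infty\}$ categories, let $\varepsilon\in(0,1]$, and put*
$$\Lambda=\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt{\log K}}{\varepsilon}\Big\}.$$
*There is an absolute constant $C$ for which the following hold.*

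1. *In every population, $\mathrm{Rev}_\varepsilon(\theta)\le7\Lambda$, and $\mathbb P(\mathrm{Rev}_\varepsilon(\delta)\ge kC\Lambda)\le2^{-k}$ for all integers $k\ge1$.*
2. *If $K\ge4$ and $\varepsilon\le1/128$, some population has $\mathrm{Rev}_\varepsilon(\theta)\ge\Lambda/C$. If moreover $K=\infty$, some population has $\mathbb P(\mathrm{Rev}_\varepsilon(\delta)\ge\Lambda/C)\ge1/2$.*

*The populations in part 2 have finite-valued covariates and satisfy $\mathbb E_m[b(Y(1),Y(0))]=0$ at every stage.*

The proof is in Appendix B. In the extremal populations, every reversal is an artifact of the proxy.

## 4 General Preference Functions

### 4.1 A dichotomy

Consider two patients with potential outcomes $z=(y_1,y_0)$ and $z'=(y_1',y_0')$. A trial can compare them in two ways, with average score
$$\kappa(z,z')=\tfrac12\big[b(y_1,y_0')+b(y_1',y_0)\big].$$

**Definition 3 (Alternating tree).** An alternating tree of depth $D$, gap $\varepsilon$, center $t\in[-1,1]$ and sign $\sigma\in\{\pm1\}$ is a family $(z_\eta)_{\eta\in\{0,1\}^D}$ in $\mathcal Y^2$ such that
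$$\sigma(-1)^{l-1}\big(\kappa(z_\eta,z_{\eta'})-t\big)\ge\varepsilon$$
whenever the words $\eta$ and $\eta'$ first differ at position $l$.

This definition involves finitely many values of $w$ and no probability distribution. Such trees turn out to be the only obstruction to bounded reversals.

**Theorem 3.** *Every preference function satisfies exactly one of the following.*

- ***Stable.*** *For each $\varepsilon>0$ there is a $J$ such that, in every population, $\mathrm{Rev}_\varepsilon(\theta)<J$ and $\mathbb P(\mathrm{Rev}_\varepsilon(\delta)\ge kJ)\le2^{-k}$ for all integers $k\ge1$. Moreover, $\delta_m$ converges almost surely along every infinite refinement.*
- ***Unstable.*** *There is an $\varepsilon>0$ such that, for every $N$ and all signs $\sigma_0,\dots,\sigma_N$, some population with finite-valued covariates has $\sigma_m\delta_m\ge\varepsilon$ almost surely for all $m$.*

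*It is unstable if and only if it admits alternating trees of every depth with a common positive gap.*

The proof is in Appendix C. The difficult direction extracts a tree, in which every pair obeys an inequality, from oscillations that hold only on average.

### 4.2 Examples

We consider three families of rules.

- Generalized Pairwise Comparisons [1] on $\mathbb R^d$ use thresholds $\tau_1,\dots,\tau_d\ge0$. A comparison is decided by the first endpoint $i$ with $|y_i-y_i'|>\tau_i$.
- Under Gehan's rule [5] for a censored survival time, a patient wins when known to have outlived the other. The Win Ratio of Pocock et al. [12] settles the remaining pairs by the time of first hospitalization during their common follow-up.
- Under Pareto dominance, a patient wins when no endpoint is worse and at least one is better.

**Proposition 1.**

1. *Generalized Pairwise Comparisons are stable if and only if $\tau_1=\dots=\tau_{d-1}=0$.*
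2. *Gehan's rule is stable. The Win Ratio with censoring is unstable.*
3. *Pareto dominance on $\mathbb R^d$ is stable if and only if $d\le2$.*

*In each stable case, $\mathrm{Drift}\le5\sqrt N$.*

The lexicographic order is commonly used as the mathematical model of the Win Ratio. The proposition shows that this model and the rule applied to censored data lie on opposite sides of the dichotomy.

**A trial that never settles.** Take two endpoints with thresholds $(1,0)$. Let $\eta_1,\eta_2,\dots$ be independent fair bits, let $X^{(m)}=(\eta_1,\dots,\eta_m)$, and put
$$u=\sum_l3^{-l}\eta_l,\qquad v=\sum_l(-3)^{-l}\eta_l. \tag{2}$$
Set $Y(0)=(u,v)$. Independently of the bits, let $Y(1)=(1+u,v)$ with probability $2/3$, and $Y(1)=(-2,0)$ otherwise. The potential outcomes are independent given all the bits, so the full covariate sequence identifies the individual-level effect. Yet for every patient and every $m$,
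$$\delta_m=(-1)^m/9 .$$
Appendix D verifies this example and Proposition 1.

## 5 Consequences for Preference-based Policies

*When can one stop adding covariates?* For a set $S$ of covariates, let $\delta_S$ be the net benefit given $X_S$. The preference policy value $V_S$ of [10] satisfies $V_S(\pi)-V_S(\pi')=\mathbb E[(\pi-\pi')\delta_S]$. Changing $S$ therefore changes how even two fixed policies compare.

**Corollary 1.** *Let $w$ be a ranking, $r\ge1$ and $\varepsilon>0$. Any collection of covariates contains a set $S$ of size at most $25r/\varepsilon^2$ such that*
$$\mathbb E\big|\mathbb E[\delta_{S'}\mid X_S]-\delta_S\big|\le\varepsilon$$
*for every $S'$ obtained by adding at most $r$ covariates to $S$. In particular, $\mathbf 1\{\delta_S>0\}$ is $\varepsilon$-optimal for every such $V_{S'}$ among the policies based on $X_S$.*

The bound depends neither on the number of candidate covariates nor on the outcome space. The proof is a greedy argument of the kind used for regularity lemmas [4].

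*What is the limit?* For a real outcome, it is the intended target.

**Corollary 2.** *Let $b(y,y')=\operatorname{sign}(y-y')$ on $\mathbb R$. If an infinite refinement determines both potential outcomes, then $\delta_m\to\operatorname{sign}(Y(1)-Y(0))$ almost surely, with $O(\varepsilon^{-2})$ expected reversals of margin $\varepsilon$ on the way.*

For other rankings the limit exists but can be biased. Take the lexicographic order and $Y(t)=(U,t)$, and reveal the binary digits of a uniform $U$. Every patient benefits, yet $\delta_m=0$ for all $m$.

## 6 Conclusion

Whether a preference-based effect must settle as covariates accumulate is a property of the comparison rule, and alternating trees decide it. Every ranking settles, with a number of reversals whose order is now known. Thresholds on early endpoints and censoring can both destroy this guarantee.

These are worst-case statements about estimands, and they do not address estimation error. Long sequences of large reversals of the average require highly informative covariates, which is the regime that motivates the CPTE as a proxy.

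Two questions remain open. Our proof gives no rate for a general stable rule, and we do not know whether every stable win/tie/loss rule has $O(\varepsilon^{-2})$ reversals. We also do not know whether $\sum_m\mathbb E(\delta_m-\delta_{m-1})^2$ is bounded by an absolute constant for rankings.

## A Proof of Theorem 1

Throughout the appendices, $\mathbb E_m$ is integration against a fixed regular conditional distribution. It therefore acts on a random function of $y$ for all $y$ at once. By Fubini's theorem, it commutes with integration against any measure determined by $X^{(m)}$.

**Step 1: conditional ranks.** Let $T$ be an independent fair coin and $Y=Y(T)$. The conditional law of $Y$ is the martingale $\rho_m=(\mu_m+\nu_m)/2$. Put
$$\alpha_m=\rho_m-\rho_{m-1},\qquad r_m(y)=\int b(y,y')\,\rho_m(dy'),\qquad d_m=r_m-r_{m-1}.$$
Antisymmetry gives
$$\delta_m=b(\mu_m-\nu_m,\rho_m)=2\,\mathbb E_m[(2T-1)r_m(Y)].$$
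Let $s_m$ be the sign of $\mathbb E_{m-1}[\delta_m]-\delta_{m-1}$, a function of $X^{(m-1)}$, and let $M=\sum_m s_md_m$. Then
$$\mathrm{Drift}=\sum_m\mathbb E[s_m(\delta_m-\delta_{m-1})]=2\,\mathbb E[(2T-1)M(Y)]\le2\sqrt{\mathbb E\,M(Y)^2}. \tag{3}$$

**Step 2: cross terms.** Let $e_m(y)=\alpha_m\{y':y'\sim y\}$ and $g_m=d_m^2+e_m^2$. Integrate (1) against $\alpha_j(dx)\,\alpha_k(dy)\,\alpha_k(dz)$. These measures have total mass zero, so
$$2\int d_jd_k\,d\alpha_k=-\int g_k\,d\alpha_j .$$
For $j<k$, using $\mathbb E_{k-1}d_k=0$, we obtain
$$\mathbb E[s_js_kd_j(Y)d_k(Y)]=\mathbb E\Big[s_js_k\int d_jd_k\,d\rho_k\Big]=\mathbb E\Big[s_js_k\int d_jd_k\,d\alpha_k\Big]=-\tfrac12\mathbb E\Big[s_js_k\int g_k\,d\alpha_j\Big].$$
With $W_j=\mathbb E_j\sum_{k>j}s_kg_k$, it follows that
$$\mathbb E\,M(Y)^2\le\sum_j\mathbb E\,d_j(Y)^2-\sum_j\mathbb E\Big[s_j\int W_j\,d\alpha_j\Big]. \tag{4}$$

For fixed $y$, the vector $(r_m(y),\rho_m\{y':y'\sim y\})$ is a martingale in the unit disc, with squared increments $g_m(y)$. Hence $|W_j|\le1$. Since $|d_j|\le2$ and $\|\alpha_j\|_1\le2$, inequality (4) gives $\mathbb E\,M(Y)^2\le6N$. By (3), $\mathrm{Drift}\le5\sqrt N$.

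**Step 3: the information bound.** Let $h_j^2=\int(\sqrt{d\rho_j}-\sqrt{d\rho_{j-1}})^2$ and $H=\sum_j\mathbb E\,h_j^2$. We have $h_j^2\le\mathrm{KL}(\rho_j\Vert\rho_{j-1})$, so the chain rule gives $H\le I$. Also $g_j\le\|\alpha_j\|_1^2\le4h_j^2$.

Write $\overline W_j=\mathbb E_{j-1}W_j$ and $\xi_j=W_j-\overline W_j$, and set
$$G=\sum_j\mathbb E\int|\xi_j|\,d|\alpha_j|,\qquad Q=\sum_j\mathbb E\int\xi_j^2\,d\rho_j .$$
As $\mathbb E_{j-1}\alpha_j=0$, we may replace $W_j$ by $\xi_j$ in (4). Thus $\mathbb E\,M(Y)^2\le4H+G$.

For $p,q\ge0$ we have $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$. Together with $|\xi_j|\le2$ and the Cauchy–Schwarz inequality, this gives
$$G\le2\sqrt{QH}+2H. \tag{5}$$

To bound $Q$, expand $\xi_j^2=W_j^2-\overline W_j^2-2\overline W_j\xi_j$ and note that
$$\mathbb E\int\overline W_j^2\,d\rho_j=\mathbb E\int\overline W_j^2\,d\rho_{j-1},\qquad \mathbb E\int\overline W_j\xi_j\,d\rho_j=\mathbb E\int\overline W_j\xi_j\,d\alpha_j .$$
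Moreover $W_{j-1}=\overline W_j+s_j\mathbb E_{j-1}g_j$, so $W_{j-1}^2-\overline W_j^2\le8\,\mathbb E_{j-1}h_j^2$. Therefore
$$\mathbb E\int\xi_j^2\,d\rho_j\le\mathbb E\int W_j^2\,d\rho_j-\mathbb E\int W_{j-1}^2\,d\rho_{j-1}+8\,\mathbb E\,h_j^2+2\,\mathbb E\int|\xi_j|\,d|\alpha_j| .$$
Summing over $j$, and using $W_N=0$ and (5), we get $Q\le12H+4\sqrt{QH}$.

Hence $Q\le36H$, $G\le14H$ and $\mathbb E\,M(Y)^2\le18H$. By (3), $\mathrm{Drift}\le9\sqrt I$. Finally, replacing each outcome by its category leaves $\delta_m$ unchanged and makes $I\le\log K$. ∎

## B Proof of Theorem 2

Call $\sum_{m=1}^N|\theta_m-\theta_{m-1}|$ the *variation* of a population. For any preference function, let $\Gamma_N$ be its supremum over populations with $N$ steps.

**Lemma 1.** *Suppose that $\Gamma_{2J}+2\le\varepsilon J$. Then $\mathrm{Rev}_\varepsilon(\theta)<2J$. The number $\mathcal U$ of upcrossings by $(\delta_m)$ of any fixed interval of length $2\varepsilon$ satisfies $\mathbb P(\mathcal U\ge kJ)\le2^{-k}$. In particular, $\mathbb P(\mathrm{Rev}_\varepsilon(\delta)\ge2kJ)\le2^{-k}$.*

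*Proof.* A subsequence of a refinement is a refinement. So $2J$ reversals of $\theta$ would give $\Gamma_{2J}\ge4\varepsilon J$, a contradiction.

For the rest we follow Doob's argument. Let $\zeta_0\le\zeta_1\le\dots$ be the successive times at which $\delta_m$ is at or below the lower end of the interval, at or above its upper end, and so on, all truncated at $N$. The stopped covariates $(\zeta_j,X^{(\zeta_j)})$ form a refinement with net benefits $\delta_{\zeta_j}$. At most one upcrossing is started and left incomplete, so
$$\Gamma_{2J}\ge\mathbb E\sum_{j<J}(\delta_{\zeta_{2j+1}}-\delta_{\zeta_{2j}})\ge2\varepsilon J\,\mathbb P(\mathcal U\ge J)-2 .$$
Thus $\mathbb P(\mathcal U\ge J)\le1/2$. Conditionally on the covariates at the end of upcrossing number $kJ$, the remaining stages form a population, so the bound iterates. Finally, $2kJ$ reversals contain $kJ$ upcrossings of $[-\varepsilon,\varepsilon]$. ∎

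**Upper bounds.** If $\theta$ has $J$ reversals, Theorem 1 applied to the corresponding subsequence gives $2\varepsilon J\le\min\{5\sqrt J,9\sqrt{\log K}\}$. Hence $J\le7\Lambda$. Theorem 1 also shows that Lemma 1 applies with $J=\lceil100\Lambda\rceil$.

**A basic population.** Let $x_1,\dots,x_n$ be independent uniform signs, and let $X^{(m)}=(x_1,\dots,x_m)$. Put $S_m=\sum_{l\le m}(-1)^{l-1}x_l$ and $L=\lceil\sqrt{2n}\rceil\le2\sqrt n$. Let $\zeta$ be the first time that $|S_m|=L$, with $\zeta=\infty$ if there is none. Kolmogorov's inequality gives $\mathbb P(\zeta>n)\ge1/2$.

Set $Y(0)=\sum_{l\le n}2^{-l}x_l$. Given the signs, draw an event $A$ with probability $\frac12+S_{n\wedge\zeta}/(2L)$. On $A$, let $Y(1)=Y(0)$. Off $A$, let $Y(1)=\pm2$ with equal probabilities. Only $2^n+2$ ordered values are used, so the construction embeds in any ranking with that many categories. The individual-level net benefit has conditional mean zero at every stage.

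A conditionally independent copy of the signs, given $X^{(m)}$, first differs from them at position $l$ with probability $2^{m-l}$. Hence
$$\delta_m=\sum_{l=m+1}^n2^{m-l}\,\mathbb E_m[\mathbf 1_Ax_l]=\frac{(-1)^m}{2L}\sum_{i=1}^{n-m}(-1)^{i-1}2^{-i}\,\mathbb P_m(\zeta\ge m+i),$$
where the second equality uses the orthogonality of martingale increments. The terms of the last sum alternate in sign and shrink by a factor of at least two. So for $m<n$,
$$(-1)^m\delta_m\ge\frac{\mathbf 1\{\zeta>m\}}{16\sqrt n},\qquad\text{while}\quad\delta_n=0. \tag{6}$$
Taking $n=\lfloor(16\varepsilon)^{-2}\rfloor$ proves the claim on $\mathrm{Rev}_\varepsilon(\delta)$.

**Concatenation.** By (6), each of the $n$ steps changes $\theta$ by at least $1/(32\sqrt n)$. Form $P$ pairs of equally likely strata, and reveal the stratum from the start. In each pair, one stratum carries the basic population and the other carries it with the arms exchanged. Their contributions cancel when both have revealed the same number of signs.

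Process the pairs one at a time. At stage $m=0,\dots,n-1$ of a pair, one of its strata has revealed $m+1$ signs and the other $m$. Earlier pairs are fully revealed and later pairs are unrevealed. This is a refinement with $nP$ stages. At each stage the average net benefit has absolute value at least $1/(64P\sqrt n)$, and we choose its sign by choosing which stratum is ahead.

Take
$$n=\min\{\lfloor\log_2(K-2)\rfloor,\lfloor(128\varepsilon)^{-2}\rfloor\},\qquad P=\lfloor1/(64\varepsilon\sqrt n)\rfloor\ge2 .$$
This gives $nP-1\ge\sqrt n/(256\varepsilon)\ge\Lambda/C$ reversals. ∎

## C Proof of Theorem 3

A *rectangle* is a Borel set $R=A\times B\subset\mathcal Y^2$. An *$L$-grid* of $R$ partitions each of $A$ and $B$ into at most $L$ nonempty Borel parts. The products of these parts are its *cells*. Let $\Gamma_N(R)$ be the supremum of the variation over populations with $(Y(1),Y(0))\in R$, and let $\Gamma_N(\emptyset)=0$.

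Each $\Gamma_N(R)$ is subadditive in $N$. In particular,
$$c=\lim_N\Gamma_N/N=\inf_N\Gamma_N/N$$
exists. If $c=0$, Lemma 1 applies for every $\varepsilon$. It bounds the reversals, and gives almost sure convergence because each rational interval is crossed finitely often. So $w$ is stable.

The two alternatives of the theorem exclude each other. It remains to show that deep trees imply $c>0$ (Section C.1), and that $c>0$ implies both deep trees (Section C.2) and instability (Section C.3).

### C.1 From trees to oscillations

**Lemma 2.** *Fix $\varepsilon>0$ and signs $\sigma_0,\dots,\sigma_N$. Every sufficiently deep alternating tree with gap $\varepsilon$ and center $t$ supports a population, with finite-valued covariates, in which $\sigma_m(\delta_m-t)\ge\varepsilon/2$ for all $m$.*

*Proof.* Choose $r$ with $2^{-r}(2+\varepsilon)\le\varepsilon/2$, and let $\sigma$ be the sign of the tree. Select successive groups of $r$ positions, numbered $0,\dots,N$, such that $\sigma(-1)^{l-1}=\sigma_m$ for each position $l$ in group $m$. Draw the digits of $\eta$ at these positions uniformly, and set the others to zero. Let $(Y(1),Y(0))=z_\eta$, and let $X^{(m)}$ reveal the groups before group $m$.

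For a conditionally independent copy $\eta'$, we have $\delta_m=\mathbb E_m\,\kappa(z_\eta,z_{\eta'})$. The two words first differ in group $m$ with probability $1-2^{-r}$. Hence $\sigma_m(\delta_m-t)\ge\varepsilon-2^{-r}(2+\varepsilon)\ge\varepsilon/2$. ∎

Taking alternating signs shows that trees of every depth with gap $\varepsilon$ force $c\ge\varepsilon$.

### C.2 From oscillations to trees

**Proposition 2.** *If $c>0$, there is an $\varepsilon>0$ such that, for every finite grid of $\mathcal Y^2$ and every $D$, some cell contains an alternating tree of depth $D$ and gap $\varepsilon$.*

We first show that the variation of a long refinement is essentially bounded by an average over cells.

**Lemma 3 (Localization).** *Consider a population in $R$ with $N=s\ell$ steps, whose potential outcomes have marginal laws $\mu$ and $\nu$. There is a coupling $\gamma$ of $\mu$ and $\nu$ such that, for every $L$-grid of $R$,*
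$$\frac1N\sum_{m=1}^N|\theta_m-\theta_{m-1}|\le\sum_{\text{cells }R'}\gamma(R')\frac{\Gamma_\ell(R')}{\ell}+4\sqrt{L/s}.$$

*Proof.* Take $\gamma=s^{-1}\sum_{k<s}\mathbb E[\mu_{k\ell}\otimes\nu_{k\ell}]$. Let $A_i$ and $B_j$ be the parts of the grid, and put $p^i_m=\mu_m(A_i)$ and $q^j_m=\nu_m(B_j)$.

Fix a block of times from $m_0=k\ell$ to $m_1=(k+1)\ell$. Let $\bar\mu^i=\mu_{m_1}(\cdot\mid A_i)$ and $\bar\nu^j=\nu_{m_1}(\cdot\mid B_j)$, using a fixed point mass in the part if that part has mass zero. For $m$ in the block, $\mu_m=\mathbb E_m\sum_ip^i_{m_1}\bar\mu^i$, and likewise for $\nu_m$. Since $|b|\le1$,
$$\Big|\theta_m-\sum_{i,j}\mathbb E\big[p^i_{m_0}q^j_{m_0}\,b(\mathbb E_m\bar\mu^i,\mathbb E_m\bar\nu^j)\big]\Big|\le\Delta_k,$$
where
$$\Delta_k=\sum_i\mathbb E|p^i_{m_1}-p^i_{m_0}|+\sum_j\mathbb E|q^j_{m_1}-q^j_{m_0}| .$$

For each $(i,j)$ of positive weight, reweight the law of the covariates in proportion to $p^i_{m_0}q^j_{m_0}$, and draw the outcomes from $\bar\mu^i\otimes\bar\nu^j$. This is a population in $A_i\times B_j$. The weight depends only on $X^{(m_0)}$, so $\mathbb E_m$ is unchanged for $m\ge m_0$. The variation within the block is therefore at most
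$$\sum_{i,j}\mathbb E[p^i_{m_0}q^j_{m_0}]\,\Gamma_\ell(A_i\times B_j)+2\ell\Delta_k .$$

The vectors $p_m$ and $q_m$ are martingales of Euclidean norm at most one. By the Cauchy–Schwarz inequality, $\sum_k\Delta_k\le2\sqrt{sL}$. Summing over the blocks proves the lemma. ∎

**Proof of Proposition 2.** Let $\mathcal F=\{b(y,\cdot):y\in\mathcal Y\}$. Points $y'_1,\dots,y'_k$ are *$a$-shattered* if there are levels $t_i$ such that every sign vector $(\sigma_i)$ is realized by some $f\in\mathcal F$, in the sense that $\sigma_i(f(y'_i)-t_i)\ge a$ for all $i$.

**Case 1: for some $\varepsilon>0$, arbitrarily large sets are $2\varepsilon$-shattered.** Fix an $L$-grid. By the pigeonhole principle, there are arbitrarily large sets within one part that are $\varepsilon$-shattered at a common level $t\in[-1,1]$. Given such a set of size $k$, at least $2^k/L$ of its sign vectors are realized by outcomes $y$ from a single part.

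The Sauer–Shelah lemma [13] states that a family of more than $\sum_{i<d}\binom ki$ sign vectors shatters some $d$ coordinates. For large $k$, our outcomes therefore shatter $2^D$ points. Label these points $y_{0,\eta}$, with $\eta\in\{0,1\}^D$. For each $\eta$, choose $y_{1,\eta}$ in that part such that
$$(-1)^{l-1}\big(b(y_{1,\eta},y_{0,\eta'})-t\big)\ge\varepsilon$$
whenever $\eta'$ first differs from $\eta$ at position $l$. The pairs $(y_{1,\eta},y_{0,\eta})$ form the required tree.

**Case 2: for every $a>0$, the $a$-shattered sets have bounded size $\mathrm{vc}(a)$.** Mendelson and Vershynin [9, Theorem 1] prove the following for classes bounded by one. For any probability measure and any $a\in(0,1)$, an $a$-separated subset in $L^2$ has at most $(2/a)^{C_1\mathrm{vc}(c_1a)}$ elements, where $C_1,c_1$ are absolute constants.

Cover $\mathcal F$ by balls around a maximal separated set, once under $\nu$ and once under $\mu$, and use the antisymmetry of $b$. This gives the following property.

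> **(G)** For each $a>0$ there is an $L$ such that, for every rectangle $R$ and every probability measure $\gamma$ on $R$ with marginals $\mu,\nu$, some $L$-grid satisfies $\int|\kappa(z,z')-\kappa(z_0,z')|\,\gamma(dz')\le a$ whenever $z$ and $z_0$ share a cell.

Call a rectangle $R$ *$n$-wild* if $\Gamma_{n!}(R)>(c-1/n)\,n!$. We record three facts.

- By subadditivity, an $n'$-wild rectangle is $n$-wild for all $n\le n'$.
- If $R$ is not $n$-wild, then $\Gamma_\ell(R)/\ell\le c-1/n$ for every multiple $\ell$ of $n!$.
- Every finite grid of $\mathcal Y^2$ has an $n$-wild cell. Otherwise Lemma 3, with $\ell=n!$ and $s\to\infty$, would give $c\le c-1/n$.

Fix a finite set $\mathcal T\subset[-1,1]$ within distance $c/12$ of every point of $[-1,1]$.

**Lemma 4 (Splitting).** *Assume $c>0$ and (G). For all $n$ and $k$ there is an $n'$ such that every $n'$-wild rectangle $R$ admits a $t\in\mathcal T$ with the following property. For each sign $\sigma$ there is an $n$-wild $R_0\subset R$ such that, for every nonempty $Z\subset R_0$ with $|Z|\le k$, some $n$-wild $R_1\subset R$ satisfies*
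$$\sigma(\kappa(z,z')-t)\ge c/8\qquad\text{for all }z\in Z,\ z'\in R_1 .$$

*Proof.* Let $n'\to\infty$ with $n$ and $k$ fixed. All $o(1)$ terms below are uniform in $R$ and $Z$. We use three times an elementary fact: outside any event of probability $o(1)$, a variable bounded by $2$ in absolute value attains at least its mean minus $o(1)$.

*Choice of $t$.* Take a population in $R$ with $N=n'!$ steps and variation above $(c-1/n')N$. Each half of the refinement has variation at most $\Gamma_{N/2}=(c+o(1))N/2$. So each half also has variation at least $(c-o(1))N/2$. In particular, two stages in the first half have averages differing by at least $c-o(1)$. Choose $t\in\mathcal T$ nearest to their midpoint. For each $\sigma$ there is then an $m\le N/2$ with $\sigma(\theta_m-t)\ge c/3$.

*Conditioning.* Given $X^{(m)}$, the second half is a population in $R$ with marginals $\mu_m$ and $\nu_m$. Its variation is at most $\Gamma_{N/2}$. By Jensen's inequality, its expected variation is at least $(c-o(1))N/2$. By Markov's inequality, its variation is thus at least $(c-o(1))N/2$ outside an event of probability $o(1)$.

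Fix a value of $X^{(m)}$ outside this event with $\sigma(\delta_m-t)\ge c/4$. We obtain a population of nearly maximal variation whose marginals satisfy $\sigma(b(\mu,\nu)-t)\ge c/4$.

*Almost all cells are wild.* Apply Lemma 3 to this population, with $s=n'$ and $\ell=(n'-1)!/2$. For large $n'$, $\ell$ is a multiple of $n!$. Every cell has $\Gamma_\ell(R')/\ell\le c+o(1)$, and the cells that are not $n$-wild have $\Gamma_\ell(R')/\ell\le c-1/n$. The left side of Lemma 3 is at least $c-o(1)$. Consequently, for fixed $L$ and uniformly over $L$-grids,
$$\gamma(\text{union of the cells that are not }n\text{-wild})=o(1). \tag{7}$$

*Choice of $R_0$.* Put $f(z,z')=\sigma(\kappa(z,z')-t)$. Then $\iint f\,d\gamma\,d\gamma=\sigma(b(\mu,\nu)-t)\ge c/4$. Take the grid of (G) with $a=c/(30k)$. By (7), some $z_0$ in an $n$-wild cell $R_0$ has $\int f(z_0,z')\,\gamma(dz')\ge c/5$. For $Z\subset R_0$ with $|Z|\le k$, it follows that
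$$\int\min_{z\in Z}f(z,z')\,\gamma(dz')\ge c/5-ka=c/6 .$$

*Choice of $R_1$.* Form a second grid of $R$ by rounding the functions $b(\cdot,y_0)$ and $b(y_1,\cdot)$, for $(y_1,y_0)\in Z$. Choose the rounding so that each $f(z,\cdot)$ with $z\in Z$ varies by at most $c/56$ on each cell. The number of parts is bounded in terms of $k$ and $c$. By (7), some $n$-wild cell $R_1$ contains a point at which $\min_{z\in Z}f(z,\cdot)\ge c/7$. This minimum is then at least $c/7-c/56=c/8$ throughout $R_1$. ∎

We now assemble trees of gap $c/8$. The center in Lemma 4 can change from one rectangle to the next, so we treat all centers at once. A *type* is a pair $(t,\sigma)\in\mathcal T\times\{\pm1\}$.

*Claim.* For every vector $\mathbf D=(D_{t,\sigma})$ of nonnegative integers, there is an $n(\mathbf D)$ such that each $n(\mathbf D)$-wild rectangle contains, for some type $(t,\sigma)$, a tree of center $t$, sign $\sigma$ and depth $D_{t,\sigma}$.

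We use induction on the sum of the entries. If some entry is zero, take $n(\mathbf D)>1/c$. The rectangle is then nonempty, and one point is a tree of depth zero.

Otherwise, let $n$ be the largest $n(\mathbf D')$ over the finitely many vectors with smaller sum. Apply Lemma 4 with $k=2^{\max\mathbf D}$, and set $n(\mathbf D)=n'$. Given an $n'$-wild $R$, take its center $t$ and choose $\sigma$ with $D_{t,\sigma}\le D_{t,-\sigma}$. Form $\mathbf D'$ by replacing the entry $D_{t,-\sigma}$ by $D_{t,\sigma}-1$. This lowers the sum.

Apply the induction hypothesis for $\mathbf D'$ in $R_0$. If the resulting tree has a type other than $(t,-\sigma)$, it already has the depth required by $\mathbf D$. Otherwise, let $Z$ be its set of points, obtain $R_1$, and argue in the same way there. In the remaining case we have two trees of type $(t,-\sigma)$ and depth $D_{t,\sigma}-1$. Prefix their words by $0$ and $1$ respectively. By Lemma 4, the result is a tree of type $(t,\sigma)$ and depth $D_{t,\sigma}$. This proves the claim.

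Finally, take all entries equal to $D$, and apply the claim to an $n(\mathbf D)$-wild cell of the given grid. Proposition 2 follows with $\varepsilon=c/8$. ∎

### C.3 Moving the center to zero

Assume $c>0$, and let $\varepsilon$ be given by Proposition 2. Since $b$ is not identically zero, there are outcomes $y_+,y_-$ with $\beta=b(y_+,y_-)>0$. Put $a=\beta/10$. Choose a finite grid on whose parts $b(\cdot,y_+)$ and $b(\cdot,y_-)$ vary by at most $a\varepsilon/8$.

Fix signs $\sigma_0,\dots,\sigma_N$. Proposition 2 and Lemma 2 provide a population inside one cell with $\sigma_m(\delta_m-t)\ge\varepsilon/2$ for all $m$.

Let $\lambda_p$ put mass $p$ on $y_+$ and mass $1-p$ on $y_-$. Independently of everything else, replace $Y(1)$ by a draw from $\lambda_p$ with probability $1-a$. Likewise replace $Y(0)$ by a draw from $\lambda_{1-p}$. The new net benefit is
$$\tilde\delta_m=a^2\delta_m+a(1-a)\big[b(\mu_m,\lambda_{1-p})+b(\lambda_p,\nu_m)\big]+(1-a)^2(2p-1)\beta .$$

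Let $F(p)$ be this expression with $\delta_m$ replaced by $t$, and with $\mu_m,\nu_m$ replaced by point masses at the two coordinates of a fixed point of the cell. The first two terms of $F$ total at most $2a$ in absolute value, and $2a<(1-a)^2\beta$. So $F(0)<0<F(1)$, and by continuity we can choose $p$ with $F(p)=0$.

By the choice of grid, $|\tilde\delta_m-a^2(\delta_m-t)|\le a^2\varepsilon/4$. Hence $\sigma_m\tilde\delta_m\ge a^2\varepsilon/4$. This margin depends neither on $N$ nor on the signs, so $w$ is unstable. This completes the proof of Theorem 3. ∎

## D Miscellaneous proofs

### D.1 Proof of Proposition 1

**Stable rules.** Suppose that $y$ wins against $y'$ exactly when $f(y)\succ g(y')$, for Borel maps $f,g$ into a space with a Borel total order. We may take $w$ to be the indicator of a win, since this leaves $b$ unchanged. Then $2w(y|y')-1$ is the sign of the lexicographic comparison of $(f(y),0)$ with $(g(y'),1)$.

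Apply Theorem 1 to the outcomes $(f(Y(1)),0)$ and $(g(Y(0)),1)$. It bounds the drift of $q_W$ by $\frac52\sqrt N$. Exchanging the arms does the same for $q_L$. This covers two of the rules:

- For a threshold on the last endpoint only, take $f(y)=y$ and $g(y)=y+(0,\dots,0,\tau_d)$ in the lexicographic order.
- For Gehan's rule, let $f$ be the observed time. Let $g$ be that time for a death and $+\infty$ for a censored patient.

Pareto dominance on $\mathbb R$ is a ranking. On $\mathbb R^2$, its $b$ is the average of those of the two lexicographic orders. In all these cases $\mathrm{Drift}\le5\sqrt N$, so $c=0$ and the rule is stable.

**Unstable rules.** Define $u$ and $v$ by (2), for finite or infinite words. Between two distinct words, the differences in $u$ and in $v$ are nonzero and at most $1/2$ in absolute value. They have the same sign exactly when the first differing position $l$ is even.

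Assign potential outcomes to words as follows, holding all other endpoints constant.

| Rule | Treated outcome | Control outcome | $\kappa$, $l$ even | $\kappa$, $l$ odd |
|---|---|---|---|---|
| $\tau_i>0$, $\tau_{i+1}=0$ | $(\tau_i(1+u),\,v)$ | $(\tau_iu,\,v)$ | $0$ | $1$ |
| $\tau_i>0$, $\tau_{i+1}>0$ | $(\tau_i(1+u),\,\tau_{i+1}(1+v))$ | $(\tau_iu,\,\tau_{i+1}v)$ | $1/2$ | $1$ |
| Win Ratio | censored at $3+u$, hospitalized at $1+v$ | dies at $3+u$, hospitalized at $1+v$ | $0$ | $1$ |
| Pareto, $d\ge3$ | $(u,v,1)$ | $(u,v,0)$ | $1/2$ | $0$ |

To check the first three rows, note that the treated patient wins on the first listed endpoint when $u>u'$. When $u<u'$, the comparison passes to the second endpoint. There it scores $\operatorname{sign}(v-v')$ in rows one and three, and $\mathbf 1\{v>v'\}$ in row two. In the last row, the treated patient never loses, and wins exactly when $u>u'$ and $v>v'$.

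Each row gives alternating trees of every depth with gap $1/4$. By Theorem 3, these rules are unstable. ∎

**The example of Section 4.2.** Given $m$ bits, two independent continuations first differ at an odd position with probability $2/3$ if $m$ is even, and $1/3$ if $m$ is odd. The outcome $(-2,0)$ loses to every control outcome. By the first row of the table, $\delta_m=\frac23\cdot\frac23-\frac13=\frac19$ for even $m$, and $\delta_m=\frac23\cdot\frac13-\frac13=-\frac19$ for odd $m$.

### D.2 Proofs of Corollaries 1 and 2

For Corollary 1, start from $S=\emptyset$. Whenever some $S'$ violates the inequality, replace $S$ by $S'$. After $N$ replacements the drift exceeds $N\varepsilon$, so $N<25/\varepsilon^2$ by Theorem 1. For the final set and any policies $\pi,\pi'$ based on $X_S$, we have $|\mathbb E[(\pi-\pi')(\delta_{S'}-\delta_S)]|\le\varepsilon$. Since $\mathbf 1\{\delta_S>0\}$ maximizes $V_S$, it is $\varepsilon$-optimal for $V_{S'}$.

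For Corollary 2, we use Lévy's zero–one law. On $\{Y(0)<q<Y(1)\}$ with $q$ rational, both $\mu_m(q,\infty)$ and $\nu_m(-\infty,q)$ tend to one, so $\delta_m\to1$. The case $Y(1)<Y(0)$ is symmetric. On $\{Y(1)=Y(0)\}$,
$$|\delta_m|=|b(\mu_m-\nu_m,\nu_m)|\le2\,\mathbb P_m(Y(1)\ne Y(0))\to0 .$$
The bound on expected reversals follows from Theorem 2 by letting $N\to\infty$. ∎
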